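# The maximum of the Small-Ball correction factor and the modes of skewed random curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work locates the maximum of the correction factor in the Small-Ball Probability factorization, for random curves with independent, identically distributed, unimodal scores. An asymptotic formula is proved that is uniform over all centres and all truncation dimensions. The maximizing curve follows the modes of the scores at low frequencies and their means at high frequencies, and the transition moves with the radius. For asymmetric scores it follows that a strong mode never exists, and that a weak mode exists if and only if the covariance eigenvalues decay at least exponentially. For Gamma scores and polynomial decay the law is log-concave, and yet every curve is infinitely less likely than some other curve. Finally, the local dimension defined by the correction factor is shown to have a phase transition at the decay rate $j^{-4/3}$.

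**Keywords:** Hilbert random elements, Karhunen–Loève expansion, modal curve, concentration function, Onsager–Machlup functional

## 1 Introduction

A random element $X$ of an infinite dimensional Hilbert space $H$ has no Lebesgue density. Its most likely values are therefore described through the small-ball probability (SmBP) $\varphi(x,h)=\mathbb P(\|X-x\|\le h)$ as $h\to0$. This is done in functional statistics (Gasser et al. [1998], Delaigle and Hall [2010]) and in Bayesian inverse problems (Dashti et al. [2013], Helin and Burger [2015]). Bongiorno and Goia [2017] write

$$\varphi(x,h)\sim f_d(\Pi_dx)\,V_d(h)\,C_d(x,h),$$

where $\Pi_d$ projects onto the span $H_d$ of the first $d$ covariance eigenfunctions, $f_d$ is the density of the first $d$ principal components (PCs), $V_d$ is a Euclidean volume and $C_d$ is a correction factor. Aubin et al. [2021] compare $C_d(x,h)$ with its maximum $M_d(h)$ over $H$ in order to assign a local dimension to $x$. Their Proposition 3 places this maximum on $H_d$ when the PCs are independent.

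The present paper asks where the maximum lies when the PCs are skewed, and whether one curve can stay close to it as the radius shrinks. With the convention $C_0=\varphi$, the second question includes that of the existence of a mode.

The available results on modes do not answer these questions. Delaigle and Hall [2010] define a modal curve by setting every score equal to its own mode, and apply it to rainfall data with skewed scores. They support the definition by an approximation of $\log\varphi$, with an error $o(r)$ in a diverging dimension $r$, when the eigenvalues have *exponential decay*:

$$\sup_{d\ge1}\ \lambda_d^{-1}\sum_{j>d}\lambda_j<\infty. \tag{1}$$

Exact limits of ratios of SmBPs are known for Gaussian measures and their reweightings (Dashti et al. [2013], Lambley [2023]) and for their radial projections (Lambley et al. [2026]). The closest result is Theorem 4.10 of Ayanbayev et al. [2022], which treats products of *symmetric* unimodal laws. Measures for which modes fail to exist, or for which different notions of mode disagree, appear in Lie and Sullivan [2018], Clason et al. [2019], Lambley and Sullivan [2023] and Klebanov et al. [2025]. Those examples are built for the purpose or have discontinuous densities.

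Here the problem is solved for i.i.d. unimodal scores and every summable spectrum (Theorem 4):

| Scores | Spectrum | Strong mode | Weak mode |
|---|---|---|---|
| symmetric | any | the mean | the mean |
| asymmetric | (1) holds | none | the modal curve |
| asymmetric | (1) fails | none | none |

The first row is classical in substance (Anderson [1955]). The other two show that any asymmetry destroys the strong mode, and that (1), used so far as a sufficient condition for approximations, is the exact condition for the modal curve to be a weak mode.

The main tool is an asymptotic formula for $C_d(x,h)/M_d(h)$ (Theorem 2). It rests on exponential tilting and a local limit theorem, the method used by Lifshits [1997] for a fixed weighted series of i.i.d. variables. The new point is uniformity over all centres in $H$ and all $d$, which makes it possible to maximize.

Section 2 fixes the setting. Section 3 describes the maximum of $C_d$, Section 4 deals with modes, and Section 5 with the local dimension. All proofs are in the Appendix.

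## 2 Preliminaries: a moving mode

Let $\{\xi_j\}_{j\ge1}$ be an orthonormal basis of $H$. The following assumptions are in force throughout.

**B.1** $X=\sum_j\sqrt{\lambda_j}Z_j\xi_j$, where $\lambda_1\ge\lambda_2\ge\dots>0$ and $\sum_j\lambda_j<\infty$. The scores $Z_j$ are independent copies of a r.v. $Z$ with $\mathbb EZ=0$, $\mathbb EZ^2=1$ and $\mathbb EZ^4<\infty$.

**B.2** $Z$ has a density $g$ that is Hölder continuous on $\mathbb R$ of some order $\kappa\in(0,1]$. It has a unique maximum point $m$, and it is nondecreasing on $(-\infty,m]$ and nonincreasing on $[m,\infty)$.

After standardization, these cover the skew-normal, Gumbel, lognormal and asymmetric Laplace laws, and the Gamma laws with shape larger than one. Call $Z$ *symmetric* if $g$ is even, and *asymmetric* otherwise.

A centre is written $x=\sum_j\sqrt{\lambda_j}a_j\xi_j$, and the $a_j$ are called its scores. They need not be bounded. The modal curve is $x_{\rm mode}=m\sum_j\sqrt{\lambda_j}\xi_j$. By independence, the correction factor is

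$$C_d(x,h)=\mathbb E\Big[\Big(1-h^{-2}\sum_{j>d}\lambda_j(Z_j-a_j)^2\Big)_+^{d/2}\Big],\qquad d\ge1.$$

Put $C_0=\varphi$ and $M_d(h)=\sup_{x\in H}C_d(x,h)$ for $d\ge0$.

For $s>0$ and $a\in\mathbb R$, define

$$L(s,a)=\mathbb Ee^{-s(Z-a)^2},\qquad \ell(s,a)=-\log L(s,a),\qquad g_s(a)=\sqrt{s/\pi}\,L(s,a).$$

Thus $g_s$ is $g$ smoothed by a Gaussian kernel of variance $1/(2s)$. Put $g_\infty=g$. Let $\mathbb P_{s,a}$ be the law with density $e^{-s(z-a)^2}g(z)/L(s,a)$, and let $\mu(s,a)$ and $v(s,a)$ be the mean and variance of $s(Z-a)^2$ under it.

**Proposition 1**

*(i) Each $g_s$, $0<s<\infty$, has a unique maximum point $m_s$, and $g_s'(a)$ has the sign of $m_s-a$.*

*(ii) With $m_0=0$ and $m_\infty=m$, the map $s\mapsto m_s$ is continuous on $[0,\infty]$. Its range $I$ is a compact interval contained in $\{g>0\}$.*

*(iii) This map is constant if and only if $Z$ is symmetric.*

*(iv) The function $s\mapsto\mu(s,m_s)/s$ decreases continuously and strictly from $1$ to $0$.*

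So $m_s$ travels from the mean of $Z$ to its mode. Part (i) is a form of the theorem of Ibragimov [1956], and (iii) is the one-dimensional balance law of Magnanini and Sakaguchi [1997]. Short proofs are included for completeness. The loss incurred by using $a$ instead of $m_s$ is

$$\rho(s,a)=\log\frac{g_s(m_s)}{g_s(a)}\ge0,\qquad 0<s\le\infty .$$

## 3 The maximum of the correction factor

Given $d\ge0$ and $h>0$, let $t=t(d,h)$ solve

$$th^2=\frac d2+\sum_{j>d}\mu(s_j,m_{s_j}),\qquad s_j=t\lambda_j. \tag{2}$$

By Proposition 1(iv) there is exactly one positive solution, provided that $h^2<\sum_j\lambda_j$ when $d=0$. For fixed $d$, it increases continuously to infinity as $h$ decreases to $0$. Moreover,

$$\frac d{2t}\le h^2\le\frac d{2t}+\sum_{j>d}\lambda_j. \tag{3}$$

Define

$$\sigma^2=\frac d2+\sum_{j>d}v(s_j,m_{s_j}),\qquad x_{d,h}=\sum_{j>d}\sqrt{\lambda_j}\,m_{s_j}\xi_j,$$

$$R_{d,t}(x)=\sum_{j>d}\rho(s_j,a_j),\qquad W_{d,t}(x)=\frac1\sigma\sum_{j>d}\big(\mu(s_j,a_j)-\mu(s_j,m_{s_j})\big).$$

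The last two series converge for every $x\in H$ by Lemma 8, and they vanish at $x_{d,h}$.

**Theorem 2** *As $d+1/h\to\infty$, with $d\ge0$, one has $\sigma\to\infty$,*

$$M_d(h)\sim C_d(x_{d,h},h)\sim\frac{\Gamma(d/2+1)\,e^{th^2}}{\sqrt{2\pi}\,\sigma\,(th^2)^{d/2}}\prod_{j>d}L(s_j,m_{s_j}), \tag{4}$$

*and*

$$\sup_{x\in H}\left|\frac{C_d(x,h)}{M_d(h)}-\exp\Big\{-R_{d,t}(x)-\tfrac12W_{d,t}(x)^2\Big\}\right|\to0. \tag{5}$$

In words, each score is judged by the density $g$ smoothed at its own resolution $s_j$. The term $W$ accounts for the fact that (2) is tuned to $x_{d,h}$ and not to $x$. The scores of $x_{d,h}$ are close to $m$ where $t\lambda_j$ is large, and close to $0$ where it is small. For $d=0$, (4) gives the exact asymptotics of the concentration function of $X$.

**Corollary 3** *The supremum $M_d(h)$ is attained. For every $\delta>0$, the scores of any maximizers satisfy*

$$\sum_{j>d}\min(s_j,1)\,\mathbb I_{\{|a_j-m_{s_j}|>\delta\}}\to0\qquad\text{as }d+1/h\to\infty .$$

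*For each fixed $d\ge1$, the following are equivalent:*

*(i) $Z$ is symmetric;*

*(ii) $C_d(\cdot,h)=M_d(h)$ on $H_d$ for every $h>0$;*

*(iii) there is $x\in H$ such that $C_d(x,h)/M_d(h)\to1$ as $h\to0$.*

*If $m\ne0$ and $x\in H_d$, then $C_d(x,h)/M_d(h)\to0$ as $h\to0$.*

Hence Proposition 3 of Aubin et al. [2021] needs a symmetry hypothesis. The last step of its proof assumes that moving the centre away from the origin increases its distance from almost every point, which is not the case. Smoothness and positivity of $g$ do not help. For instance, add to the standard Gaussian density a small, smooth, nonzero function supported in $[1,2]$ and orthogonal to $1,z,z^2$. Then B.1–B.2 hold with $m=0$, and (ii) fails.

## 4 Modes

A point $x$ is a *strong mode* if $\varphi(x,h)/M_0(h)\to1$ (Dashti et al. [2013]). It is a *weak mode* if it lies in the support of $X$ and $\limsup_{h\to0}\varphi(y,h)/\varphi(x,h)\le1$ for every $y\in H$ (Helin and Burger [2015], in the form used by Lambley and Sullivan [2023]). Every strong mode is a weak mode. Below, $c/0=\infty$ for $c>0$.

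### 4.1 A characterization

**Theorem 4**

*(i) If $Z$ is symmetric, then $0$ is a strong mode and the only weak mode.*

*(ii) If $Z$ is asymmetric and (1) holds, there is no strong mode, and $x_{\rm mode}$ is the unique weak mode. Moreover, $\liminf_{h\to0}\varphi(x_{\rm mode},h)/M_0(h)>0$, and for every $x\in H$*

$$\lim_{h\to0}\frac{\varphi(x,h)}{\varphi(x_{\rm mode},h)}=\Psi(x):=\prod_{j\ge1}\frac{g(a_j)}{g(m)}. \tag{6}$$

*(iii) If $Z$ is asymmetric and (1) fails, there is no weak mode. More precisely, for every $x\in H$ there is $y\in H$, with bounded scores, such that*

$$\limsup_{h\to0}\frac{\varphi(y,h)}{\varphi(x,h)}=\infty .$$

Consider a two-term factorization $\varphi(x,h)=(\psi(x)+o(1))\phi(h)$, valid for every $x\in H$, with $\psi$ finite and not identically zero. For asymmetric scores, Theorem 4 shows that it exists if and only if (1) holds. In the terminology of Lambley et al. [2026], condition (1) is then equivalent to the existence of an exhaustive Onsager–Machlup functional.

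In all three cases, dominated convergence gives $x_{0,h}\to x_{\rm mode}$ in $H$. By (4), the modal curve is therefore always a generalized mode in the sense of Clason et al. [2019], even when no weak mode exists.

### 4.2 Polynomial decay

Suppose that $\lambda_j\sim j^{-\beta}$ with $\beta>1$. The absence of a mode is then visible in the leading term of $\log\varphi$. Put

$$K(a)=\int_0^\infty\ell(y^{-\beta},a)\,dy,\qquad K^*=\min_aK(a),\qquad K_*=\int_0^\infty\min_a\ell(y^{-\beta},a)\,dy,$$

and $\Theta(k)=(\beta-1)(k/\beta)^{\beta/(\beta-1)}$.

**Theorem 5** *Let $Z$ be asymmetric and $\lambda_j\sim j^{-\beta}$. Then $0<K_*<K^*<\infty$, and the following hold as $h\to0$.*

*(i) $-h^{2/(\beta-1)}\log M_0(h)\to\Theta(K_*)$.*

*(ii) For every $x\in H$, $\limsup\big(-h^{2/(\beta-1)}\log\varphi(x,h)\big)\ge\Theta(K^*)$. The limit exists and equals $\Theta(K^*)$ for $x^*=a^*\sum_j\sqrt{\lambda_j}\xi_j$, where $a^*$ is any minimizer of $K$.*

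*(iii) If $K(m)>K^*$, then for every $x\in H$ there is $y\in H$ such that*

$$\lim_{h\to0}\frac{\varphi(y,h)}{\varphi(x,h)}=\infty .$$

Logarithmic asymptotics at a given curve with constant scores are standard (see Aurzada [2007]). The content of the theorem is the comparison with all other centres. Part (iii) says that the small-radius preorder of Lambley and Sullivan [2023] has no maximal element. Its hypothesis is mild.

**Proposition 6** *Let $Z$ be asymmetric and let $g$ be Lipschitz near $m$. Then $K(m)>K^*$ for all $\beta$ outside a discrete subset of $(1,\infty)$. It holds for every $\beta>1$ if $g(m+z)-g(m-z)$ does not change sign on $z>0$. This is the case for standardized Gamma scores of any shape $p>1$, and for these $m<a^*<0$.*

For Gamma scores, the law of $X$ is a log-concave product measure, and every curve is infinitely less likely than another one. The best constant score on the logarithmic scale lies strictly between the mode and the mean. Whether the conclusion of Theorem 5(iii) persists when $K(m)=K^*$ is not decided here.

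## 5 Consequences for the local dimension

For $\alpha\in(0,1)$, the population version of the criterion of Aubin et al. [2021] is

$$d^\star(x,h)=\inf\{d\ge1:\ C_d(x,h)\ge(1-\alpha)M_d(h)\},\qquad\inf\emptyset=\infty .$$

If $Z$ is symmetric and $x\in H_k$, Corollary 3 gives $d^\star(x,h)\le k$, as intended. The uniformity in $d$ of Theorem 2 shows what happens under skewness.

**Theorem 7** *Let $\eta=\mathbb EZ^3\ne0$, $\lambda_j\sim j^{-\beta}$, and $x\in H_k$ for some $k$. Then, as $h\to0$,*

$$\sup_{d\ge1}\left|\frac{C_d(x,h)}{M_d(h)}-\exp\Big\{-\frac{\eta^2\,d^{4-3\beta}}{8(3\beta-1)h^6}\Big\}\right|\to0. \tag{7}$$

*Consequently, if $1<\beta\le4/3$, then $d^\star(x,h)=\infty$ for all small $h$. If $\beta>4/3$, then*

$$d^\star(x,h)\sim\left(\frac{\eta^2}{8(3\beta-1)\,|\log(1-\alpha)|\,h^6}\right)^{1/(3\beta-4)} .$$

At small radii, the dimension assigned to a finite dimensional curve is thus governed by the skewness of the process and not by the curve. This statement concerns the population criterion. The implemented algorithm replaces $M_d(h)$ by a maximum of estimates over the sample.

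## A Appendix

Write $\bar s=\min(s,1)$ and $\ell_*(s)=\ell(s,m_s)$, so that $\rho=\ell-\ell_*$. The letters $c,c'$ denote positive constants whose values may change. Lemmas 8–10 are proved in Section A.5 and use only Proposition 1.

### A.1 Proof of Proposition 1

A change of variables gives

$$g_s(a)=\frac1{\sqrt\pi}\int e^{-w^2}g\Big(a+\frac w{\sqrt s}\Big)dw,\qquad g_s(a)\mu(s,a)=\frac1{\sqrt\pi}\int w^2e^{-w^2}g\Big(a+\frac w{\sqrt s}\Big)dw .$$

By Hölder continuity, uniformly in $a$,

$$|g_s(a)-g(a)|+g_s(a)\,\big|\mu(s,a)-\tfrac12\big|\le cs^{-\kappa/2}. \tag{8}$$

(i) Integration by parts gives $\partial_aL(s,a)=\int e^{-s(z-a)^2}dg(z)$. Hence

$$e^{s(a-m)^2}\partial_aL(s,a)=\int e^{2s(a-m)(z-m)-s(z-m)^2}dg(z).$$

The measure $(z-m)\,dg(z)$ is nonpositive and nonzero, so the right side is strictly decreasing in $a$. It has a zero, because $L(s,\cdot)$ is positive and vanishes at $\pm\infty$.

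(ii) Put

$$F(s,a)=\frac{\partial_aL(s,a)}{2s}=\mathbb E\big[(Z-a)e^{-s(Z-a)^2}\big].$$

This function is continuous on $[0,\infty)\times\mathbb R$, with $F(0,a)=-a$, and it has the sign of $m_s-a$. This proves continuity of $m_s$ on $[0,\infty)$. Continuity at infinity follows from (8), since $\sup_{|a-m|\ge\delta}g(a)<g(m)$ for each $\delta>0$.

For finite $s$, the equation $F(s,m_s)=0$ says that $m_s$ is the mean of a law carried by the open interval $\{g>0\}$. So $m_s$ lies in that interval, as does $m$.

(iii) The map is constant exactly when

$$F(s,0)=\int_0^\infty z\,(g(z)-g(-z))\,e^{-sz^2}dz=0\quad\text{for all }s>0.$$

By uniqueness of Laplace transforms, this means that $g$ is even.

(iv) The function $\ell(\cdot,a)$ is strictly concave, with derivative $\mu(s,a)/s$. Therefore, for $s'\ne s$,

$$\ell_*(s')\le\ell(s',m_s)<\ell_*(s)+(s'-s)\,\mu(s,m_s)/s. \tag{9}$$

Adding the same inequality with $s$ and $s'$ exchanged gives strict monotonicity. Continuity and the limit $\mathbb EZ^2=1$ at zero follow from (ii). The limit at infinity follows from (8). ∎

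### A.2 Proofs of the results of Section 3

**Proof of Theorem 2.** Write $u=th^2$, $R=R_{d,t}(x)$, $W=W_{d,t}(x)$ and

$$D=d+\sum_{j>d}\bar s_j^{\,2}.$$

Along any sequence with $d+1/h\to\infty$ and $d$ bounded, one has $t\to\infty$. Hence $D\to\infty$ in all cases. In the notation of Lemma 10, $v(s,a)=\bar s^2\nu(s,a)$, so that $cD\le\sigma^2\le c'D$.

FIRST STEP: tilting. Let $S=\sum_{j>d}\lambda_j(Z_j-a_j)^2$, and let $\mathbb Q$ have density $e^{-tS}/\prod_{j>d}L(s_j,a_j)$ with respect to $\mathbb P$. Under $\mathbb Q$, the scores $Z_j$, $j>d$, are independent with laws $\mathbb P_{s_j,a_j}$.

Let $G$ be an independent Gamma r.v. of shape $d/2$ and unit scale, with $G=0$ if $d=0$. Put $T=G+tS$. By (2), $\mathbb E_{\mathbb Q}T=u+\sigma W$. One has

$$\mathbb E[e^G\mathbb I_{\{G\le w\}}]=w_+^{d/2}/\Gamma(d/2+1),$$

where the right side is read as $\mathbb I_{\{w\ge0\}}$ when $d=0$. Applying this with $w=u-tS$ gives the exact identity

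$$C_d(x,h)=N e^{-R}J,\qquad J=\mathbb E_{\mathbb Q}\big[e^{T-u}\mathbb I_{\{T\le u\}}\big]\le1. \tag{10}$$

Here $N=\Gamma(d/2+1)u^{-d/2}e^u\prod_{j>d}L(s_j,m_{s_j})$ does not depend on $x$.

SECOND STEP: removing the distant scores. Fix $\delta\in(0,\delta_0]$, with $\delta_0$ as in Lemma 10. Put

$$B=\{j>d:|a_j-m_{s_j}|>\delta\},\qquad T''=\sum_{j\in B}s_j(Z_j-a_j)^2,\qquad T'=T-T''.$$

Lemma 8 gives

$$\sum_{j\in B}\bar s_j\le R/c_\delta,\qquad \mathbb E_{\mathbb Q}T''\le(2+c/c_\delta)R. \tag{11}$$

Write $G$ as a sum of $d$ independent Gamma variables of shape $1/2$. Then $T'$ is a sum of the type considered in Lemma 10, with $D-R/c_\delta\le D'\le D$. Its variance $\sigma'^2$ satisfies

$$|\sigma'^2-\sigma^2|\le\omega(\delta)D+cR/c_\delta, \tag{12}$$

where $\omega(\delta)=\sup\{|\nu(s,a)-\nu(s,m_s)|:s\in[0,\infty],\ |a-m_s|\le\delta\}$. By uniform continuity of $\nu$, $\omega(\delta)\to0$ as $\delta\to0$.

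When $D'$ is large, $T'$ has a continuous density $p$. If $E$ is an independent standard exponential r.v., then

$$J=\mathbb E_{\mathbb Q}\,p(u-T''-E). \tag{13}$$

THIRD STEP: centres with $R\le b$, for a fixed $b$. Here $D'\to\infty$ uniformly. Note that

$$u-T''-E-\mathbb E_{\mathbb Q}T'=-\sigma W-(T''-\mathbb E_{\mathbb Q}T'')-E .$$

The function $e^{-y^2/2}$ is 1-Lipschitz. So (13), Lemma 10 and (11) give, uniformly on $\{R\le b\}$,

$$\Big|\sqrt{2\pi}\,\sigma'J-e^{-\sigma^2W^2/(2\sigma'^2)}\Big|\le o(1)+\frac{2\,\mathbb E_{\mathbb Q}T''+1}{\sigma'}=o(1).$$

By (12), $|\sigma'^2/\sigma^2-1|\le c\,\omega(\delta)+o(1)$. Also $\sup_y|\theta e^{-\theta^2y^2/2}-e^{-y^2/2}|\to0$ as $\theta\to1$. Letting first $D\to\infty$ and then $\delta\to0$ yields

$$\sup_{x:\,R\le b}\big|\sqrt{2\pi}\,\sigma J-e^{-W^2/2}\big|\to0. \tag{14}$$

FOURTH STEP: all centres. Take $\delta=\delta_0$ and $D$ large. If $R\le c_{\delta_0}D/2$, then $D'\ge D/2$, and (13) with Lemma 10 gives $\sigma J\le c$. Otherwise, $\sigma J\le\sigma\le c\sqrt R$. So for every $x\in H$,

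$$e^{-R}\sigma J\le c\,(1+\sqrt R)\,e^{-R},$$

which is uniformly small on $\{R>b\}$ when $b$ is large. Together with (10) and (14), this proves

$$\sup_{x\in H}\Big|\frac{\sqrt{2\pi}\,\sigma}{N}\,C_d(x,h)-e^{-R-W^2/2}\Big|\to0 .$$

The function $e^{-R-W^2/2}$ is at most $1$, and it equals $1$ at $x_{d,h}$. Both (4) and (5) follow. ∎

**Proof of Corollary 3.** The function $C_d(\cdot,h)$ depends only on the projection onto $H_d^\perp$, where it vanishes at infinity. It is weakly sequentially upper semicontinuous, by Fatou's lemma and weak lower semicontinuity of the norm. Hence its maximum is attained. At maximizers, (5) forces $R_{d,t}\to0$, and Lemma 8(i) gives the first assertion.

(i)⇒(ii). For symmetric $Z$, one has $\mathbb P(|Z-a|\le r)\le\mathbb P(|Z|\le r)$ for all $a$ and $r$. Conditioning on the other scores shows that replacing one $a_j$ by $0$ does not decrease $C_d$. Thus $C_d(x,h)\le C_d(x-\Pi_kx,h)$ for every $k$. Upper semicontinuity gives $C_d(x,h)\le C_d(0,h)$. This argument also covers $d=0$.

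(ii)⇒(iii) is immediate.

(iii)⇒(i). By (5), statement (iii) implies $R_{d,t}(x)\to0$ as $t\to\infty$. For asymmetric $Z$, this contradicts Lemma 9 with $u=\lambda_k$ and $k\to\infty$. This argument covers $d=0$ as well.

Finally, let $m\ne0$ and $x\in H_d$. Every term of $R_{d,t}(x)$ tends to $\rho(\infty,0)>0$, so $R_{d,t}(x)\to\infty$, and (5) applies. ∎

### A.3 Proofs of the results of Section 4

In this section $d=0$, and the index $d$ is omitted from $R$ and $W$. The function $\varphi$ is jointly continuous, because $\|X-x\|$ has no atoms.

**Proof of Theorem 4.** Condition (1) is equivalent to

$$n_0:=\sup_{u>0}\#\{j:u\le\lambda_j\le2u\}<\infty. \tag{15}$$

Indeed, if $[u,2u]$ contains $n$ eigenvalues and $\lambda_k$ is the first of them, then $\sum_{j>k}\lambda_j\ge(n-1)\lambda_k/2$. Conversely, (15) gives $\sum_{j>k}\lambda_j\le2n_0\lambda_k$.

The proof of Corollary 3 has already shown that $0$ is a strong mode if $Z$ is symmetric, and that there is no strong mode otherwise.

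(i) If some $a_j\ne0$, then $\liminf_{t\to\infty}R_t(x)\ge\rho(\infty,a_j)>0$. By (5), $x$ is not a weak mode.

(ii) Put $\zeta(s)=\min(s,s^{-\kappa/2})$. By (15), for all $t>0$ and $A\ge1$,

$$\sum_j\zeta(t\lambda_j)\le c,\qquad\sum_{j:\,t\lambda_j\notin[1/A,A]}\zeta(t\lambda_j)\le cA^{-\kappa/2}. \tag{16}$$

Let $I'$ be a compact interval with $I\subset I'\subset\{g>0\}$. For $a\in I'$ and $s>0$,

$$\big|\rho(s,a)-\mathbb I_{\{s\ge1\}}\rho(\infty,a)\big|+\big|\mu(s,a)-\tfrac12\mathbb I_{\{s\ge1\}}\big|\le c\,\zeta(s). \tag{17}$$

For $s<1$ this follows from Lemma 8(ii). For $s\ge1$ it follows from (8), because $g_s(a)$ is bounded below on $[1,\infty]\times I'$.

Since $\rho(\infty,m)=0$, (16) and (17) show that $R_t(x_{\rm mode})$ is bounded. They also show that $W_t(x)=O(1/\sigma)\to0$ whenever all the scores of $x$ lie in $I'$. By (5), the ratio $\varphi(x_{\rm mode},h)/M_0(h)$ stays away from zero.

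If $\Psi(x)=0$, Fatou's lemma gives $R_t(x)\to\infty$, and (6) follows from (5).

If $\Psi(x)>0$, then $a_j\to m$ and all the $a_j$ lie in some such $I'$. Put

$$\Delta(s,a)=\rho(s,a)-\rho(s,m)-\mathbb I_{\{s\ge1\}}\rho(\infty,a),$$

so that

$$R_t(x)-R_t(x_{\rm mode})=\sum_{j:\,t\lambda_j\ge1}\rho(\infty,a_j)+\sum_j\Delta(t\lambda_j,a_j).$$

The first sum tends to $-\log\Psi(x)$. In the second, the terms with $t\lambda_j\notin[1/A,A]$ contribute at most $cA^{-\kappa/2}$ in absolute value. The remaining terms are bounded in number by (15), and their indices tend to infinity with $t$. They tend to zero, since $\Delta(s,a)\to0$ as $a\to m$, uniformly in $s\in[1/A,A]$. As $A$ is arbitrary, the second sum tends to zero, and (5) gives (6).

Finally, $\Psi\le1$, with equality only at $x_{\rm mode}$. So this curve is the unique weak mode.

(iii) Let $q$ be as in Lemma 9. An interval $[u,2u]$ is covered by a fixed number of intervals $[u',qu']$, and only finitely many eigenvalues exceed any given positive level. As (15) fails, $\#\{j:u\le\lambda_j\le qu\}$ is unbounded as $u\to0$. Lemma 9 gives $\limsup_{t\to\infty}R_t(x)=\infty$, and therefore

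$$\liminf_{h\to0}\varphi(x,h)/M_0(h)=0\qquad\text{for every }x\in H. \tag{18}$$

Fix $x$. Let $\mathcal Q$ be the compact set of curves whose scores all lie in $I$. The sets

$$O_n=\{y\in\mathcal Q:\ \varphi(y,h)>n\,\varphi(x,h)\text{ for some }h<1/n\}$$

are open in $\mathcal Q$. To see that they are dense, take $y^0\in\mathcal Q$ and $k\ge1$. Let $y^h\in\mathcal Q$ have the first $k$ scores of $y^0$, and the scores $m_{t\lambda_j}$ for $j>k$. Then

$$\|y^h-y^0\|^2\le|I|^2\sum_{j>k}\lambda_j.$$

Both $R_t(y^h)$ and $\sigma W_t(y^h)$ are sums of $k$ bounded terms. By (5), $\liminf_{h\to0}\varphi(y^h,h)/M_0(h)>0$. By (18), $y^h\in O_n$ for a suitable $h$. Since $k$ is arbitrary, $O_n$ is dense. Baire's theorem provides $y\in\bigcap_nO_n$, which is the required curve. ∎

**Proof of Theorem 5.** Put $\gamma=1/\beta$, so that $K(a)=\gamma\int_0^\infty\ell(s,a)s^{-1-\gamma}ds$.

For $a\in I$ one has $0<\ell(s,a)\le c\log(1+s)$. For $s\le1$ this is Lemma 8(ii), and for $s\ge1$ it holds because $g_s(a)$ is bounded below. By Proposition 1(i), moving $a\notin I$ to the nearest point of $I$ strictly decreases $\ell(s,a)$ for every $s$. So $K$ is finite and continuous on $I$, and its minimizers exist and lie in $I$. Since $m_s$ is not constant,

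$$K^*-K_*=\int_0^\infty\rho(y^{-\beta},a^*)\,dy>0 .$$

Let $\Lambda_x(t)=\sum_j\ell(t\lambda_j,a_j)=-\log\mathbb Ee^{-t\|X-x\|^2}$ and $\Lambda_*(t)=\sum_j\ell_*(t\lambda_j)$. With $j(y)=\lceil yt^\gamma\rceil$,

$$t^{-\gamma}\Lambda_x(t)=\int_0^\infty\ell(t\lambda_{j(y)},a_{j(y)})\,dy .$$

Here $t\lambda_{j(y)}\le cy^{-\beta}$, and $t\lambda_{j(y)}\to y^{-\beta}$ as $t\to\infty$. The same representation holds for $\Lambda_*$. Dominated convergence and Fatou's lemma give

$$\Lambda_*(t)\sim K_*t^\gamma,\qquad\Lambda_{x^*}(t)\sim K^*t^\gamma,\qquad\liminf_{t\to\infty} t^{-\gamma}\Lambda_x(t)\ge K(m)\ \text{ if }a_j\to m. \tag{19}$$

Markov's inequality and calculus give

$$-\log\varphi(x,h)\ge\Lambda_x(t)-th^2,\qquad\sup_{t>0}(kt^\gamma-th^2)=\Theta(k)h^{-2/(\beta-1)}, \tag{20}$$

and the supremum is attained when $h^2=k\gamma t^{\gamma-1}$.

(i) By (2) and (9), $t(0,h)$ maximizes $\Lambda_*(t)-th^2$. At this value, for small $h$, one has $th^2\le\Lambda_*(t)\le ct^\gamma$ and $1\le\sigma^2\le ct$. Hence $\log\sigma=O(|\log h|)$, and (4) gives

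$$-\log M_0(h)=\sup_{t>0}\big(\Lambda_*(t)-th^2\big)+O(|\log h|).$$

For each $\varepsilon>0$, (19) gives $|\Lambda_*(t)-K_*t^\gamma|\le\varepsilon t^\gamma+O(1)$ on $(0,\infty)$. Now apply (20).

(ii) De Bruijn's Tauberian theorem (Bingham et al. [1987, Theorem 4.12.9]) implies the following. If $S\ge0$ and $-\log\mathbb Ee^{-tS}\sim kt^{1/\beta}$ as $t\to\infty$, with $k>0$, then $-\log\mathbb P(S\le h^2)\sim\Theta(k)h^{-2/(\beta-1)}$ as $h\to0$. With (19), this proves the assertion on $x^*$.

Now let $x$ be arbitrary and $\varepsilon\in(0,K^*)$. Choose $A>1$ such that

$$\gamma\int_{1/A}^A\ell(s,a)s^{-1-\gamma}ds\ge K^*-\varepsilon$$

for all $a\in I$, and hence for all real $a$. As $\tau\to\infty$,

$$\begin{aligned}\int_1^\tau t^{-\gamma}\Lambda_x(t)\frac{dt}t&=\sum_j\lambda_j^\gamma\int_{\lambda_j}^{\tau\lambda_j}\ell(s,a_j)s^{-1-\gamma}ds\\&\ge\frac{K^*-\varepsilon}\gamma\sum_{j:\,A/\tau\le\lambda_j\le1/A}\lambda_j^\gamma\ \sim\ (K^*-\varepsilon)\log\tau .\end{aligned}$$

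Thus, for each $k\in(0,K^*)$, there are $t_n\to\infty$ with $\Lambda_x(t_n)\ge kt_n^\gamma$. Apply (20) with $h_n^2=k\gamma t_n^{\gamma-1}$, and let $k\uparrow K^*$.

(iii) Suppose first that $a_j\to m$. Then (19) and (20) give

$$\liminf_{h\to0}\big(-h^{2/(\beta-1)}\log\varphi(x,h)\big)\ge\Theta(K(m))>\Theta(K^*),$$

so $y=x^*$ works. It also works if $\varphi(x,h)=0$ for some $h>0$.

In the remaining case, $\varphi(x,\cdot)>0$, and there are $\theta>1$ and an infinite set $\mathcal J$ with $g(m)>\theta g(a_j)$ for $j\in\mathcal J$. For $j\in\mathcal J$, consider replacing the $j$-th score $a_j$ by $m$. Whatever the other scores of the centre are, this has two effects.

* (a) The new SmBP is at least half the old one, at every radius. Indeed, an interval of length $r$ can be slid towards $m$, without losing mass, until it contains $m$. Splitting an interval of length $2r$ in two gives $\mathbb P(|Z-a_j|\le r)\le2\,\mathbb P(|Z-m|\le r)$. Then condition on the $Z_i$, $i\ne j$.
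* (b) The new SmBP is at least $\theta$ times the old one for $h\le h_j$, where $h_j>0$ does not depend on the other scores. Indeed, $\mathbb P(|Z-m|\le r)\ge\theta\,\mathbb P(|Z-a_j|\le r)$ for all small $r$, and the conditioning only involves radii $r\le h/\sqrt{\lambda_j}$.

Choose $j_1<j_2<\cdots$ in $\mathcal J$ inductively, starting from any $j_1$. Given $j_1,\dots,j_k$, let $y_k$ be $x$ with these $k$ scores replaced by $m$, and let $r_k=\min(h_{j_1},\dots,h_{j_k},1/k)$. By continuity and positivity, there is $\varepsilon_k>0$ such that

$$\|y-y_k\|\le\varepsilon_k\quad\Longrightarrow\quad\varphi(y,h)\ge\tfrac12\varphi(y_k,h)\ \text{ for all }h\in[r_k,1].$$

Take $j_{k+1}$ so large that $\sum_{j\ge j_{k+1}}\lambda_j(a_j-m)^2\le\varepsilon_k^2$.

The limit $y=\lim_ky_k$ satisfies $\|y-y_k\|\le\varepsilon_k$ for every $k$. For $h\in[r_k,r_{k-1}]$, apply (b) to the first $k-1$ replacements and (a) to the last. This gives $\varphi(y,h)\ge\frac14\theta^{k-1}\varphi(x,h)$. Since $r_k\to0$, the ratio tends to infinity. ∎

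**Proof of Proposition 6.** Let $g$ be Lipschitz near $a_0\in I$. Then $|g_s'(a)/g_s(a)|\le c\bar s$ for $a$ near $a_0$. For $s\le1$, this holds because the ratio equals $2sF(s,a)/L(s,a)$. For $s\ge1$, split

$$g_s'(a)=\sqrt{s/\pi}\int e^{-s(z-a)^2}dg(z)$$

into a neighbourhood of $a_0$ and its complement. The first part is bounded by the Lipschitz constant, and the second by $c\sqrt s\,e^{-c's}$. Differentiation under the integral is thus justified, and

$$K'(a_0)=-\gamma\int_0^\infty\frac{g_s'(a_0)}{g_s(a_0)}\,s^{-1-\gamma}ds,\qquad\gamma=1/\beta. \tag{21}$$

Take $a_0=m$. The integrand has the sign of $m_s-m$, so it is not identically zero. The integral is holomorphic in $\gamma$ on $0<\operatorname{Re}\gamma<1$, and it is not identically zero by uniqueness of Mellin transforms. Hence $K'(m)\ne0$ outside a discrete set of values of $\beta$.

If $g(m+z)-g(m-z)$ does not change sign, then

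$$F(s,m)=\int_0^\infty z\,(g(m+z)-g(m-z))\,e^{-sz^2}dz$$

has a fixed strict sign. So $K'(m)\ne0$ for every $\beta$.

Let $f$ be the Gamma density of shape $p>1$, with mode $p-1$ and mean $p$. For $0<z<b$,

$$\log\frac{f(b+z)}{f(b-z)}=(p-1)\log\frac{b+z}{b-z}-2z,$$

while $f(b-z)=0$ for $z\ge b$. For $b=p-1$ the right side is positive, so $m_s>m$ for all finite $s$.

For $b=p$ the right side is convex, starts at $0$ with negative slope, and tends to infinity. So $g(z)-g(-z)$ changes sign once on $z>0$, from negative to positive, at some $z_0$. Since $\mathbb EZ=0$,

$$F(s,0)=\int_0^\infty z\,(g(z)-g(-z))\big(e^{-sz^2}-e^{-sz_0^2}\big)dz<0 .$$

Thus $m<m_s<0$ for $0<s<\infty$, and $I=[m,0]$. By (21), $K'(m)<0<K'(0)$, so that $m<a^*<0$. ∎

### A.4 Proof of Theorem 7

The inequality $0\le e^{-y}-1+y\le y^{3/2}$ for $y\ge0$ gives

$$F(s,a)=-a-s\,\mathbb E(Z-a)^3+O(s^{3/2})$$

as $s\to0$, uniformly in $|a|\le1$. Hence $m_s\sim-\eta s$, and $F(s,a)=m_s-a+o(s)$ uniformly for $a$ between $0$ and $m_s$.

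For such $a$, one has $\partial_aL=2sF=O(s^2)$ and

$$\partial_a\mathbb E\big[(Z-a)^2e^{-s(Z-a)^2}\big]=-2F+O(s)=O(s).$$

So $\partial_a\mu=O(s^2)$. Integrating in $a$ gives

$$\rho(s,0)=\int_0^{m_s}\frac{2sF(s,a)}{L(s,a)}\,da\sim\eta^2s^3,\qquad\mu(s,0)-\mu(s,m_s)=O(s^3). \tag{22}$$

Write the exponential in (7) as $e^{-\Xi}$. Consider any sequence of pairs $(d,h)$ with $d\ge1$ and $h\to0$. By (3), $t\to\infty$. After passing to a subsequence, $\Xi$ converges in $[0,\infty]$ and one of two cases occurs.

*Case 1: $t\lambda_{d+1}\ge2\varepsilon$ for some $\varepsilon>0$.* One may take $\varepsilon$ as small as desired. The indices with $t\lambda_j\in[\varepsilon/2,\varepsilon]$ eventually exceed both $d$ and $k$, and their number tends to infinity. By (22), $R_{d,t}(x)\to\infty$.

*Case 2: $t\lambda_{d+1}\to0$.* Then $d\to\infty$, so eventually $a_j=0$ for all $j>d$. By (22),

$$R_{d,t}(x)\sim\eta^2t^3\sum_{j>d}\lambda_j^3\sim\Big(\frac{2th^2}d\Big)^3\,\Xi,\qquad|W_{d,t}(x)|\le\frac{c\,R_{d,t}(x)}\sigma. \tag{23}$$

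If $\Xi\to\infty$, then $R_{d,t}(x)\to\infty$ in both cases, because $2th^2\ge d$.

If $\Xi$ is bounded, then $d^{4/3-\beta}=O(h^2)$. This forces $d\to\infty$ and $\sum_{j>d}\lambda_j=O(d^{1-\beta})=o(h^2)$. By (3), $2th^2/d\to1$, and so $t\lambda_{d+1}=O(d^{1-\beta}/h^2)\to0$. Thus Case 2 occurs, and (23) gives $R_{d,t}(x)-\Xi\to0$ and $W_{d,t}(x)\to0$.

In every case, (5) yields (7). The statements on $d^\star$ follow by solving $e^{-\Xi}\ge1-\alpha$ for $d$. ∎

### A.5 Technical lemmas

**Lemma 8**

*(i) For each $\delta>0$ there is $c_\delta>0$ such that $\rho(s,a)\ge c_\delta\bar s$ whenever $|a-m_s|\ge\delta$.*

*(ii) For all $s>0$ and $a\in\mathbb R$,*

$$\rho(s,a)\le\ell(s,a)\le s(1+a^2),\qquad\mu(s,a)\le2\rho(s,a)+c\bar s.$$

**Proof.** (i) By Proposition 1(i), it suffices to consider $a=m_s\pm\delta$. The functions $\rho(s,m_s\pm\delta)/\bar s$ are continuous and positive on $(0,\infty)$. As $s\to\infty$, they tend to $\rho(\infty,m\pm\delta)\in(0,\infty]$. As $s\to0$, they tend to $\delta^2$, because $\ell(s,a)/s\to1+a^2$ locally uniformly in $a$.

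(ii) The first chain follows from $\ell_*\ge0$ and Jensen's inequality. Jensen's inequality under $\mathbb P_{s,a}$ gives

$$\tfrac12\mu(s,a)\le\log\frac{L(s/2,a)}{L(s,a)}\le\rho(s,a)+\ell_*(s)-\ell_*(s/2).$$

The last difference is at most $\ell(s,0)\le s$. By (8), it tends to $\frac12\log2$ as $s\to\infty$. So it is at most $c\bar s$. ∎

**Lemma 9** *If $Z$ is asymmetric, there are $s',s''>0$, $q>1$ and $c_0>0$ such that, for all $d\ge0$, $x\in H$ and $u>0$,*

$$R_{d,s'/u}(x)+R_{d,s''/u}(x)\ge c_0\,\#\{j>d:\ u\le\lambda_j\le qu\}.$$

**Proof.** By Proposition 1, one can choose $s'<s''$, $\delta>0$ and $q>1$ such that $|m_{\theta s'}-m_{\theta s''}|\ge2\delta$ for all $\theta\in[1,q]$. Every real $a$ is at distance at least $\delta$ from one of these two points. Lemma 8(i) gives

$$\rho(\theta s',a)+\rho(\theta s'',a)\ge c_\delta\min(s',1).$$

Take $\theta=\lambda_j/u$ and $a=a_j$, and sum over $j$. ∎

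Choose $\delta_0>0$ such that the closed $\delta_0$-neighbourhood of $I$ lies in $\{g>0\}$. The set

$$\mathcal U=\{(s,a):0\le s\le\infty,\ |a-m_s|\le\delta_0\}$$

is compact. For finite $s$, let $U_{s,a}$ have the law of $\max(s,1)(Z-a)^2$ under $\mathbb P_{s,a}$, where $\mathbb P_{0,a}$ is the law of $Z$. Thus $\bar s\,U_{s,a}$ has the law of $s(Z-a)^2$ under $\mathbb P_{s,a}$. Let $U_{\infty,a}$ be Gamma with shape $1/2$ and unit scale.

**Lemma 10** *The function $\nu(s,a)=\operatorname{Var}U_{s,a}$ is continuous and positive on $\mathcal U$.*

*Let $T'=\sum_ib_iU_i$, where the $U_i$ are independent with laws in this family, $0\le b_i\le1$ and $\sum_ib_i<\infty$. Put $D'=\sum_ib_i^2$ and $\sigma'^2=\operatorname{Var}T'$. Then $cD'\le\sigma'^2\le c'D'$. For large $D'$, the r.v. $T'$ has a continuous density $p$, and*

$$\sup_y\Big|\sqrt{2\pi}\,\sigma'p(y)-e^{-(y-\mathbb ET')^2/(2\sigma'^2)}\Big|\to0\qquad\text{as }D'\to\infty,$$

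*uniformly over all such sums.*

**Proof.** One can write $U_{s,a}=V^2$, where $V$ has density

$$\frac{e^{-sw^2}g(a+w)}{L(s,a)}\quad(0\le s\le1),\qquad\frac{e^{-w^2}g(a+w/\sqrt s)}{\sqrt\pi\,g_s(a)}\quad(1\le s\le\infty).$$

The denominators are bounded below on $\mathcal U$. These densities are pointwise continuous in $(s,a)$, and hence continuous in $L^1$ by Scheffé's lemma. The variables $V^4$ are uniformly integrable: for $s\le1$ because $\mathbb EZ^4<\infty$, and for $s\ge1$ because $g$ is bounded.

It follows that $\nu$ is continuous and positive, which gives the bounds on $\sigma'^2$. It also follows that, uniformly on $\mathcal U$,

$$\mathbb Ee^{i\tau(U_{s,a}-\mathbb EU_{s,a})}=1-\tfrac12\nu(s,a)\tau^2+o(\tau^2),\qquad\tau\to0. \tag{24}$$

Each numerator above is a product of two uniformly bounded unimodal functions, so the densities have uniformly bounded total variation. The Fresnel bound $|\int_0^we^{i\tau y^2}dy|\le c|\tau|^{-1/2}$ and integration by parts give

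$$|\mathbb Ee^{i\tau U_{s,a}}|\le c|\tau|^{-1/2}.$$

On compact sets of $\tau\ne0$, this modulus stays away from $1$, by compactness of $\mathcal U$ and absolute continuity. Together with (24), these facts give $c_1>0$ such that

$$|\mathbb Ee^{i\tau U_{s,a}}|\le(1+\tau^2)^{-c_1}\qquad\text{for all }\tau\in\mathbb R,\ (s,a)\in\mathcal U .$$

Since $\log(1+b^2\tau^2)\ge b^2\log(1+\tau^2)$ for $b\in[0,1]$, one gets $|\mathbb Ee^{i\tau T'}|\le(1+\tau^2)^{-c_1D'}$.

Take any sequence of sums with $D'\to\infty$. By (24) and $b_i/\sigma'\le1/\sigma'\to0$, the characteristic function of $(T'-\mathbb ET')/\sigma'$ tends pointwise to $e^{-\tau^2/2}$. When $c_1D'\ge1$, Bernoulli's inequality bounds its modulus by

$$(1+c_1D'\tau^2/\sigma'^2)^{-1}\le(1+c\tau^2)^{-1}.$$

Fourier inversion and dominated convergence complete the proof. ∎
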